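# A Deterministic Algorithm with Asymptotically Optimal Worst-Case Length for Scalar Linear Pliable Index Coding

Claude

*Autonomous unpublished manuscript*

*Abstract*—In pliable index coding, a server broadcasts to $n$ clients with side information, and each client must decode some message that is new to her. Song and Fragouli gave a deterministic polynomial-time algorithm using $O(\log^2 n)$ transmissions, with a guarantee of about $7.12\ln^2 n$. We give an algorithm with the best possible leading constant. For every fixed finite field $\mathbf F_q$, we prove that the worst-case optimal scalar linear code length is $(\kappa_q+o(1))\ln^2 n$, and that a deterministic polynomial-time algorithm attains it. For every fixed $\varepsilon>0$, length $(\kappa_q+\varepsilon)\ln^2 n+O(\log n)$ is attained in linear time. The constant $\kappa_q$ is given by a variational formula. We do not evaluate it in closed form, but we prove that $0.401<\kappa_q<0.432$ for all $q$.

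## I. INTRODUCTION

In index coding [1], a server holds $m$ messages and broadcasts to $n$ clients, each of whom knows some messages and demands a particular other one. Brahma and Fragouli [2] introduced the pliable version, in which any unknown message satisfies a client. They showed that finding a shortest code is NP-hard, and that $O(\log^2 n)$ random transmissions suffice when $m$ is polynomial in $n$.

Song and Fragouli [3], [4] achieved length $O(\log^2 n)$ deterministically, in time $O(nm^2\log n)$. Their algorithm uses about $\log_{3/2}n$ rounds of $2\log_2 n$ transmissions, or about $7.12\ln^2 n$ transmissions in total. Krishnan, Mathew and Kalyanasundaram [5] obtained length $O(\log^2\Gamma)$ when each client's set of unknown messages meets at most $\Gamma$ others. This helps on sparse instances, but leaves the worst-case order unchanged. The best published worst-case lower bound that we know of is $\Omega(\log n)$ [4], [6]. Lower bounds of order $\log^2 n$ are known for radio broadcast [7] and conflict-free coloring [8]. They do not apply directly to linear codes, where a client may combine many transmissions.

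The main contribution of this paper is a deterministic algorithm whose worst-case code length is optimal, up to a factor $1+o(1)$, among scalar linear codes over a fixed field. The algorithm repeats a small matrix, called a *template*, at geometrically spaced densities. We assign an efficiency to every template and show that it controls the resulting code length (Theorem 1). We then construct instances on which any short code is itself an efficient template (Theorem 2). If $c_q$ is the supremum of the efficiencies over $\mathbf F_q$, the worst-case optimal length is therefore

$$\frac{1+o(1)}{c_q}\Big(\ln m\,\ln n-\tfrac12\ln^2 m\Big),$$

provided that $n\to\infty$, $m\le n$ and $\ln m/\ln\ln n\to\infty$. Maximizing over $m$ gives $\kappa_q=1/(2c_q)$.

There are two further contributions. For a fixed template and accuracy, the algorithm runs in time linear in the input size. Also, $1.157<c_q<1.244$ for every field (Theorem 3). In particular, the $1\times1$ binary template already gives $0.432\ln^2 n+O(\log n)$ transmissions, and no scalar linear scheme over any finite field improves this worst-case constant by more than 7%.

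Several ingredients come from earlier work. Geometrically spaced densities appear in [2], [9], and the reduction to $m\le n$ appears in [4]. Our greedy rule is a pessimistic estimator in the sense of Raghavan [10]. The hard instances follow the multiscale random construction of Alon, Bar-Noy, Linial and Peleg [7]. To analyze them we use successive bases, as in the sparse certificates of Nagamochi and Ibaraki [11], and Nelson's extension [12] of the zero-pattern bound of [13].

## II. PROBLEM FORMULATION AND REPRESENTATION

The server has messages $b_1,\dots,b_m\in\mathbf F_q$. Client $i\in[n]$ knows all messages except those indexed by a nonempty set $R_i\subseteq[m]$. A scalar linear code of length $K$ broadcasts $\boldsymbol A\boldsymbol b$, where $\boldsymbol A\in\mathbf F_q^{K\times m}$ has columns $\boldsymbol a_1,\dots,\boldsymbol a_m$. The code is *valid* if every client $i$ can decode some $b_j$ with $j\in R_i$. All codes in this paper are scalar linear.

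An instance is given as a bipartite graph joining client $i$ to the messages in $R_i$. Let $E=\sum_i|R_i|$ be its number of edges, and let $d=\max_i|R_i|$. Running times refer to a RAM with $\Theta(\log(m+n))$-bit words, and the output is the list of nonzero entries of $\boldsymbol A$.

Let $L_q(m,n)$ be the largest optimal code length over instances with $m$ messages and at most $n$ clients, and let $L_q(n)=\max_m L_q(m,n)$. We take $n\ge3$ and define

$$\Lambda(m,n)=\int_0^{\ln n}\min\{\ln m,x\}\,dx=\begin{cases}\ln m\ln n-\frac12\ln^2m,& m\le n,\\[2pt] \frac12\ln^2 n,& m\ge n.\end{cases}$$

### A. The decoding criterion

Consider a finite list of vectors, with repetitions allowed. An entry is *decodable* if it is outside the span of the other entries. The list is *blocked* if no entry is decodable. The empty list is blocked, and inserting zero vectors does not affect whether a list is blocked. We write $\boldsymbol A_R$ for the list $(\boldsymbol a_j)_{j\in R}$.

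**Lemma 1** ([6]; see also [3, Lemma 1]). *Client $i$ is satisfied by $\boldsymbol A$ if and only if $\boldsymbol A_{R_i}$ is not blocked.*

For a list $X$, let $I(X)$ consist of its decodable entries and $C(X)$ of the remaining ones.

**Lemma 2.** *The list $C(X)$ is blocked, and $I(X)$ is linearly independent modulo $\operatorname{span}C(X)$. For every $I'\subseteq I(X)$,*

$$\operatorname{span}(X\setminus I')=\operatorname{span}X\ \cap\ \bigcap_{z\in I'}\operatorname{span}(X-z).\tag{1}$$

*Proof.* An entry is decodable exactly when it has coefficient zero in every linear dependency of $X$. Thus every dependency is supported on $C(X)$, and every entry of $C(X)$ occurs in one. This proves the first sentence. It also shows that a vector $v\in\operatorname{span}X$ has a uniquely determined coefficient on each $z\in I(X)$. That coefficient vanishes exactly when $v\in\operatorname{span}(X-z)$, which gives (1). □

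### B. Templates and their efficiency

A *template* is a nonzero matrix $\boldsymbol G\in\mathbf F_q^{r\times\nu}$, with columns $\boldsymbol g_1,\dots,\boldsymbol g_\nu$. For $t>0$, form a random list containing $Z_h$ copies of $\boldsymbol g_h$, where the $Z_h$ are independent Poisson variables of mean $t$. Let $f_{\boldsymbol G}(t)$ be the probability that this list is blocked. Define

$$J(\boldsymbol G)=\int_0^\infty-\ln f_{\boldsymbol G}(t)\,\frac{dt}{t},\qquad c_q=\sup_{\boldsymbol G}\frac{J(\boldsymbol G)}{r}.\tag{2}$$

The supremum is over templates of all sizes over $\mathbf F_q$. We call $J(\boldsymbol G)/r$ the *efficiency* of $\boldsymbol G$.

The function $f_{\boldsymbol G}$ is continuous and satisfies $e^{-\nu t}\le f_{\boldsymbol G}(t)<1$ and $1-f_{\boldsymbol G}(t)\le\nu te^{-t}$. Hence $0<J(\boldsymbol G)<\infty$.

For example, the template $\boldsymbol G=[1]$ has $f_{\boldsymbol G}(t)=1-te^{-t}$. Expanding the logarithm gives

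$$c_q\ \ge\ c_-:=J([1])=\sum_{k\ge1}\frac{(k-1)!}{k^{k+1}}=1.1576\ldots\tag{3}$$

Theorem 3 will show that $c_q$ is finite.

## III. DETERMINISTIC ALGORITHM

The algorithm works in rounds. Each round places the remaining clients in overlapping groups according to their degrees, and makes $r$ transmissions per group. We first describe the algorithm, then bound its length and running time, and finally compare it with the worst-case optimum.

### A. Algorithm description

The parameters are a template $\boldsymbol G\in\mathbf F_q^{r\times\nu}$, a rational number $\theta>1$, and integers $T\ge2$ and $D\ge\nu T$. Put $\boldsymbol g_0=\boldsymbol 0$ and $p_k=\theta^{-k}/\nu$ for $k\ge0$. Let $\pi_k$ be the distribution on $\{0,1,\dots,\nu\}$ that gives probability $p_k$ to each nonzero value.

*Pruning phase.* Each remaining client marks one message in her current set $R_i$. All unmarked messages are deleted from all sets and receive coefficient zero in all later transmissions. Every remaining set stays nonempty.

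After pruning, let $n'$ be the number of remaining clients, and put $d_i=|R_i|$, $d'=\max_i d_i$ and $E'=\sum_i d_i$. Then

$$d'\le\min\{d,n'\}.\tag{4}$$

*Transmission phase.* For $k\ge0$, define the group

$$\mathcal N_k=\{i \text{ remaining}:\ 1/T\le Dd_ip_k\le T\}.$$

Each nonempty group receives a *block* of $r$ transmissions. In block $k$, every message adjacent to $\mathcal N_k$ owns $D$ *slots*. Each slot receives a label $h\in\{0,\dots,\nu\}$ and then holds the vector $\boldsymbol g_h$. The coding vector of a message in this block is the sum of the vectors in its slots. All other messages get the zero vector.

A client $i\in\mathcal N_k$ *sees* the $Dd_i$ slots of the messages in $R_i$. She is *served* by block $k$ if the list of vectors in these slots is not blocked.

A served client is satisfied. Indeed, some linear functional is nonzero on exactly one of the slot vectors she sees. Applying it to the $r$ transmissions gives a combination in which exactly one of her unknown messages has a nonzero coefficient.

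To choose the labels, we track a state $\sigma\in\{0,1,2\}^\nu$ for each client in each of her blocks. It records how often she has seen each nonzero label, with counts capped at two. The state determines whether her list is blocked. Write $\sigma+h$ for the state after seeing label $h$, and define

$$V_k(\sigma,0)=\mathbf 1[\sigma\text{ is blocked}],\qquad V_k(\sigma,\ell)=\Big\lceil\sum_{h=0}^{\nu}\pi_k(h)V_k(\sigma+h,\ell-1)\Big\rceil_*,\tag{5}$$

where $\lceil\cdot\rceil_*$ rounds up to a multiple of $1/(D^2d')$. All these values lie in $[0,1]$. Without rounding, $V_k(\sigma,\ell)$ would be the probability of ending blocked after $\ell$ more independent labels from $\pi_k$.

Let $\sigma_{ik}$ be the current state of client $i$ in block $k$, and let $\ell_{ik}$ be the number of unlabeled slots she sees there. The algorithm greedily minimizes

$$\Phi=\sum_{i\text{ remaining}}(E'+n'd_i)\prod_{k:\,i\in\mathcal N_k}V_k(\sigma_{ik},\ell_{ik}).\tag{6}$$

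---

**Algorithm 1** Template Greedy Algorithm

```
1: while some client remains do
2:    Prune the messages.
3:    Form the groups N_k and compute the tables V_k.
4:    for each slot of each block do
5:       Give the slot a label that minimizes the new value of Φ.
6:    end for
7:    Append the blocks to the coding matrix.
8:    Remove every client served by one of her blocks.
9: end while
```

---

### B. Algorithm performance

The next lemma measures the progress made in one round.

**Lemma 3.** *For every template $\boldsymbol G$ and every $\varepsilon>0$, there are constants $T,\theta,D$ such that each round leaves at most $e^{-\gamma}n'$ clients and at most $e^{-\gamma}E'$ edges, where*

$$\gamma=\frac{J(\boldsymbol G)}{(1+\varepsilon)\ln\theta}.$$

*Proof.* We choose $T$, $\theta$ and $D$ in this order. The function $F(x)=-\ln f_{\boldsymbol G}(e^x)$ is continuous and nonnegative, and its integral over $\mathbb R$ is $J(\boldsymbol G)$. Choose $T$ so that its integral over $[-\ln T,\ln T]$ is strictly greater than $J(\boldsymbol G)/(1+\varepsilon)$.

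Riemann sums on this interval converge uniformly in the offset of the grid. We can therefore choose $\theta$ so close to $1$ that, for every grid $x_0+(\ln\theta)\mathbb Z$, the sum of $F$ over the grid points in the interval is at least $\gamma+\ln4$.

Fix a client $i$. Since $Dd_ip_0\ge T$, the numbers $\ln(Dd_ip_k)$ with $i\in\mathcal N_k$ are all the points of such a grid in $[-\ln T,\ln T]$. Hence

$$\prod_{k:\,i\in\mathcal N_k}f_{\boldsymbol G}(Dd_ip_k)\le e^{-\gamma}/4.\tag{7}$$

The product has at most $1+2\ln T/\ln\theta$ factors, a bound that does not depend on $D$.

Suppose her slots in block $k$ received independent labels from $\pi_k$. The number of nonzero labels would have law $\operatorname{Bin}(Dd_i,\nu p_k)$, and these labels would be independent and uniform on $[\nu]$. Replacing this binomial law by the Poisson law of the same mean gives the experiment that defines $f_{\boldsymbol G}(Dd_ip_k)$.

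The total variation distance between $\operatorname{Bin}(\ell,p)$ and $\operatorname{Poisson}(\ell p)$ is at most $\ell p^2$ [14]. Here this is at most $\nu^2T^2/D$. The roundings in (5) add at most $Dd_i/(D^2d')\le1/D$. Thus

$$V_k(0,Dd_i)\le f_{\boldsymbol G}(Dd_ip_k)+(\nu^2T^2+1)/D.$$

By (7), a sufficiently large constant $D$ makes every product in (6) initially at most $e^{-\gamma}/2$. The weights in (6) sum to $2n'E'$, so initially $\Phi\le e^{-\gamma}n'E'$.

Labeling a slot of block $k$ changes at most one factor in each product. By (5), the average of the new value of $\Phi$ over a label drawn from $\pi_k$ is at most the old value. So the greedy choice never increases $\Phi$.

At the end of the round, each product equals $0$ if the client is served and $1$ otherwise. If $n''$ clients with $E''$ edges remain, then

$$E'n''+n'E''=\Phi\le e^{-\gamma}n'E'.$$

Both claims follow. □

**Theorem 1.** *Fix a finite field $\mathbf F_q$, a template $\boldsymbol G\in\mathbf F_q^{r\times\nu}$ and $\varepsilon>0$. With the parameters of Lemma 3, Algorithm 1 runs in time $O(m+E)$ and outputs a valid code of length at most*

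$$(1+\varepsilon)\frac{r}{J(\boldsymbol G)}\,\Lambda(d,n)+O(\log n).$$

*The implied constants depend only on $q$, $\boldsymbol G$ and $\varepsilon$. In particular, a binary code of length at most $0.432\ln^2n+O(\log n)$ can be found deterministically in linear time.*

*Proof.* Number the rounds from $s=0$. By Lemma 3, round $s$ starts with at most $ne^{-s\gamma}$ clients, so it occurs only if $s\le(\ln n)/\gamma$. A nonempty group $\mathcal N_k$ has $\theta^k\le TDd'$. By (4), round $s$ therefore uses at most

$$\frac{r}{\ln\theta}\min\{\ln d,\ \ln n-s\gamma\}+O(1)$$

transmissions. Comparing a sum with an integral gives

$$\sum_{0\le s\le(\ln n)/\gamma}\min\{\ln d,\ \ln n-s\gamma\}\le\ln n+\frac{\Lambda(d,n)}{\gamma}.$$

Substituting the value of $\gamma$ proves the length bound. For the binary statement, take $\boldsymbol G=[1]$ and a small $\varepsilon$, and use $1/(2c_-)<0.432$.

We now bound the running time. The table $V_k$ is needed only for $\ell\le T/p_k$. These bounds form a geometric progression whose last term is $O(d')$, so all tables together have $O(d')$ entries. The groups containing client $i$ are found in time $O(1+\log d_i)$, and there are $O(1)$ of them.

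For each block, one scan of its group's edges lists the clients adjacent to each message. This uses an array of $m$ list heads, initialized once and cleared after use. To label a slot, we compare only the terms of (6) whose clients see it. Each edge therefore causes $O(1)$ operations per round. After clearing denominators, all operations involve integers of $O(\log(m+n))$ bits.

Each round, including pruning, thus takes time linear in the number of edges at its start. These numbers decrease geometrically by Lemma 3, so the total time is $O(m+E)$. □

### C. Worst-case optimality

The efficiency in (2) also limits codes that have no block structure.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. For all $m\ge1$ and $n\ge3$, there is an instance with $m$ messages and at most $n$ clients such that, for every prime power $q$, every valid scalar linear code over $\mathbf F_q$ has length at least*

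$$\frac{\Lambda(m,n)}{c_q}-C_0\ln n\,\ln\ln n.$$

The proof is in Appendix A. We draw random clients at each density $e^{-s}$. A short code that satisfies all of them can fail on a fresh client of that density only with probability about $e^s/n$, up to logarithmic factors. Summing over $s$ shows that its coding matrix, viewed as a template, has $J(\boldsymbol A)\ge\Lambda(m,n)-O(\ln n\ln\ln n)$.

The next theorem bounds the efficiency of every template.

**Theorem 3.** *Every template $\boldsymbol G$ over every finite field satisfies $J(\boldsymbol G)\le c_+\operatorname{rank}\boldsymbol G$, where*

$$c_+=\frac{\pi^2}{6}-\ln^22+3\ln2-2=1.2439\ldots$$

*Consequently $c_-\le c_q\le c_+$ for every $q$.*

The proof is in Appendix B. Deleting the decodable entries of a random list makes it blocked. We bound the cost of this change of measure using the first two derivatives of the expected rank, and then integrate over $t$.

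**Corollary 1.** *Fix $q$. If $n\to\infty$ and $\ln m/\ln\ln n\to\infty$, then*

$$L_q(m,n)=(1+o(1))\,\Lambda(m,n)/c_q.$$

*Also,*

$$\lim_{n\to\infty}\frac{L_q(n)}{\ln^2n}=\kappa_q:=\frac1{2c_q}\in(0.401,\ 0.432).$$

*A single deterministic polynomial-time algorithm over $\mathbf F_q$ attains both asymptotic lengths on every instance.*

*Proof.* We have $\Lambda(m,n)\ge\frac12\ln n\cdot\min\{\ln m,\ln n\}$. The error terms in Theorems 1 and 2 are therefore $o(\Lambda(m,n))$ in the stated range. Apply Theorem 1 with efficiency arbitrarily close to $c_q$ and $\varepsilon$ arbitrarily small. Together with Theorem 2, this proves the first formula. For the second, use $\Lambda(d,n)\le\frac12\ln^2n$ in Theorem 1 and $m=n$ in Theorem 2. The numerical bounds follow from Theorem 3.

To obtain a single algorithm, first run Algorithm 1 to completion with one fixed choice of parameters from Lemma 3. Then try every tuple $(\boldsymbol G,T,\theta,D)$ whose binary description has at most $\log_2n$ bits, allowing each run $(m+E)^2$ steps. Return the shortest code from a completed run.

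Every completed run produces a valid code, and the total time is polynomial. Any fixed tuple supplied by Lemma 3 is tried, and finishes within its budget, once $n$ is large enough. □

## IV. DISCUSSION

Two features of the algorithm account for its leading constant. First, the potential (6) couples all blocks of a round, so a client benefits from every density near her own. Her failure probabilities multiply, which produces the logarithm in (2). Second, repeated pruning shrinks the range of useful densities as clients leave. This gives the factor $\frac12$ in $\Lambda(n,n)$.

*Field size.* Song and Fragouli [3] suggested that larger fields, or more transmissions per group, could improve their algorithm. They also gave an instance on which a larger field helps. Theorems 2 and 3 limit such gains in the worst case. The same instance is hard over all finite fields, so even choosing the field after seeing the instance leaves the leading constant at least $1/(2c_+)=0.4019\ldots$. The binary template $[1]$ gives constants arbitrarily close to $1/(2c_-)=0.4318\ldots$.

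*Scope.* Optimality here refers to the worst case over instances of a given size. It is not an approximation guarantee for each instance. The lower bound is proved for scalar linear codes only. The constants hidden in Theorem 1 may be large, and we make no claim about performance for small $n$.

## V. CONCLUSION

Over every fixed finite field, the worst-case scalar linear pliable index code length is $(\kappa_q+o(1))\ln^2n$ with $0.401<\kappa_q<0.432$. This length is attained deterministically in polynomial time, and within any fixed factor $1+\varepsilon$ in linear time. It remains open whether any template is more efficient than $[1]$, that is, whether $\kappa_q<1/(2c_-)$ for some $q$.

## APPENDIX A
## PROOF OF THE THEOREM ABOUT WORST-CASE CODE LENGTH

We may assume that $n$ is large, by increasing $C_0$. We may also assume that $m\le n$, since additional messages can be given to every client as side information. All implied constants in this appendix are absolute.

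Put $\lambda=\ln n$ and $K_0=\lceil\lambda^2\rceil$. Since $c_q>1$, codes longer than $K_0$ already satisfy the theorem. We therefore consider only matrices with at most $K_0$ rows.

Call an integer $s$ a *level* if

$$7\ln\lambda\le s\le\ln m-\ln(2\lambda).$$

There are at most $\lambda$ levels. If there are none, then $\Lambda(m,n)=O(\lambda\ln\lambda)$ and there is nothing to prove.

For $t>0$, let $Z_1,\dots,Z_m$ be independent Poisson variables of mean $t$, and put $R(t)=\{j:Z_j\ge1\}$. A *random client of level $s$* has the set $R(e^{-x})$, where $x$ is uniform on $[s-1,s]$.

*Certificates.* Fix a matrix $\boldsymbol A$ and a level $s$, and put $w=\lceil\lambda^4e^s\rceil$. For $l=1,\dots,w$, let $B_l$ index a maximal linearly independent set among the columns outside $B_1\cup\dots\cup B_{l-1}$. Some $B_l$ may be empty. Set

$$Q=B_1\cup\dots\cup B_w,\qquad H_0=\operatorname{span}\boldsymbol A_{B_w}.$$

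Then $|Q|\le K_0w$. The span of each $\boldsymbol A_{B_l}$ contains $H_0$, and $H_0$ contains every column outside $Q$. Define

$$\mathcal C=\{C\subseteq Q:\ \boldsymbol A_C\text{ is blocked and }\operatorname{span}\boldsymbol A_C\supseteq H_0\}.$$

We call $(Q,\mathcal C)$ a *level-$s$ certificate* of $\boldsymbol A$. For every $R\subseteq[m]$,

$$R\cap Q\in\mathcal C\quad\Longrightarrow\quad\boldsymbol A_R\text{ is blocked}.\tag{8}$$

Indeed, each column in $R\cap Q$ is spanned by the other columns in $R\cap Q$. Each column in $R\setminus Q$ lies in $H_0\subseteq\operatorname{span}\boldsymbol A_{R\cap Q}$.

**Lemma 4.** *For $e^{-s}\le t\le e^{1-s}$,*

$$f_{\boldsymbol A}(t)\le2\Pr[R(t)\cap Q\in\mathcal C]+1/n.$$

*Proof.* Write $S=R(t)\cap Q$. Call the sample *good* if every subspace $H$ that is spanned by columns of $\boldsymbol A$ and does not contain $H_0$ misses at least two columns indexed by $S$.

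There are at most $(m+1)^{K_0}$ such subspaces. Each misses a column in each of the $w$ disjoint sets $B_l$. The probability that at most one of these $w$ columns is sampled is at most $we^{-t(w-1)}$. Hence

$$\Pr[\text{not good}]\le(m+1)^{K_0}\,w\,e^{1-\lambda^4}=\exp(O(\lambda^3)-\lambda^4)\le1/n.$$

Suppose now that the sample is good and that the list with $Z_j$ copies of each $\boldsymbol a_j$ is blocked. Let $I\subseteq S$ index the decodable entries of $\boldsymbol A_S$, and let $C=S\setminus I$.

By goodness, $H_0$ is contained in $\operatorname{span}\boldsymbol A_S$ and in $\operatorname{span}\boldsymbol A_{S-j}$ for every $j\in S$. Lemma 2 now gives $C\in\mathcal C$.

For $j\in I$, the space $\operatorname{span}\boldsymbol A_{S-j}$ contains all columns indexed by $R(t)-j$, but it does not contain $\boldsymbol a_j$. Since the list with multiplicities is blocked, we must have $Z_j\ge2$. Thus $Z_j\ge1$ on $C$ and $Z_j\ne1$ on $Q\setminus C$. For a fixed $C$, this event has probability

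$$(1-e^{-t})^{|C|}(1-te^{-t})^{|Q\setminus C|}=\Pr[S=C]\,(e^t-t)^{|Q\setminus C|}.$$

Since $t\le1$, we have $e^t-t\le e^{t^2}$. Also $t^2|Q|=O(\lambda^6e^{-s})=O(1/\lambda)$. The last factor is therefore at most $2$. Summing over $C\in\mathcal C$ proves the lemma. □

**Lemma 5.** *Over all fields and all matrices with $m$ columns and at most $K_0$ rows, there are at most $\exp(O(\lambda^{11}e^s))$ distinct level-$s$ certificates.*

*Proof.* We use the following case of [12, Theorem 2.1]. Consider $M$ integer polynomials in $v$ variables, of degree at most $\Delta$ and with coefficients of absolute value at most $1$. A *zero pattern* records which of them vanish at some point over some field. If an integer $P$ satisfies

$$P>\binom{M\Delta+v}{v}\big(\log_2(3P)+M\Delta\log_2(eM)\big),\tag{9}$$

then there are at most $P$ zero patterns, over all fields together.

There are at most $(2m+1)^{K_0w}=\exp(O(\lambda^7e^s))$ choices for $(Q,B_w)$. Fix one, and pad $\boldsymbol A$ with zero rows so that it has $K_0$ rows. The family $\mathcal C$ is determined by the ranks of the column subsets of $\boldsymbol A_Q$, and hence by the zero pattern of its minors. For these polynomials,

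$$\Delta=K_0,\qquad M\le2^{K_0}(m+1)^{K_0}=e^{O(\lambda^3)},\qquad v\le K_0^2w=O(\lambda^8e^s).$$

Since $\binom{M\Delta+v}{v}\le(M\Delta+1)^v$, condition (9) holds for some $P=\exp(O(\lambda^{11}e^s))$. □

*Proof of Theorem 2.* Draw $\lfloor n/\lambda\rfloor$ independent random clients at each level. Each set is empty with probability at most $e^{-me^{-s}}\le n^{-2}$, so all sets are nonempty with probability at least $1-1/n$.

Put $\delta_s=\lambda^{13}e^s/n$. Call a level-$s$ certificate *heavy* if a random client $R$ of level $s$ has $R\cap Q\in\mathcal C$ with probability greater than $\delta_s$. For a fixed heavy certificate, the probability that no sampled client of level $s$ has this property is at most

$$\exp(-\lfloor n/\lambda\rfloor\delta_s)\le\exp(-\lambda^{12}e^s/2).$$

By Lemma 5 and a union bound over levels and certificates, we can fix an instance with nonempty sets in which every heavy certificate has a client with $R_i\cap Q\in\mathcal C$.

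Let $\boldsymbol A$ be a valid code of length $K\le K_0$ for this instance, over any $\mathbf F_q$. By (8) and Lemma 1, none of its certificates is heavy. Lemma 4 gives, at every level,

$$\int_{s-1}^sf_{\boldsymbol A}(e^{-x})\,dx\le2\delta_s+1/n\le3\delta_s.$$

The function $-\ln f_{\boldsymbol A}$ is nonnegative. Applying Jensen's inequality on each of these intervals, we obtain

$$\begin{aligned}J(\boldsymbol A)&\ge\sum_{\text{levels }s}\ln\frac1{3\delta_s}=\sum_{\text{levels }s}\big(\lambda-s-O(\ln\lambda)\big)\\&\ge\int_0^{\ln m}(\lambda-x)\,dx-O(\lambda\ln\lambda)=\Lambda(m,n)-O(\lambda\ln\lambda).\end{aligned}$$

Finally, $\boldsymbol A$ is itself a template, so $J(\boldsymbol A)\le c_qK$. Dividing by $c_q>1$ completes the proof. □

## APPENDIX B
## PROOF OF THE THEOREM ABOUT TEMPLATE EFFICIENCY

Fix $\boldsymbol G$, and write $f=f_{\boldsymbol G}$ and $r_0=\operatorname{rank}\boldsymbol G$.

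A *configuration* $X$ is a finite set of points $(h,x)\in[\nu]\times[0,1]$ with distinct times $x$. The point $(h,x)$ carries the vector $\boldsymbol g_h$, so $X$ is also a list of vectors. Let $X_{<x}$ denote the points with time less than $x$, and put

$$u(X)=\big|\{h\in[\nu]:\boldsymbol g_h\notin\operatorname{span}X\}\big|.$$

We take densities with respect to the measure $\mu$ defined by

$$\int F\,d\mu=\sum_{k\ge0}\frac1{k!}\sum_{h_1,\dots,h_k}\int_{[0,1]^k}F\big(\{(h_l,x_l)\}_{l\le k}\big)\,dx_1\cdots dx_k.$$

We need three standard facts. First, expanding the definition of $\mu$ gives

$$\int\sum_{C\subseteq X}F(C,X\setminus C)\,\mu(dX)=\iint F(C,I)\,\mu(dC)\,\mu(dI).\tag{10}$$

Second, suppose that at time $x$ each index in a set $U(X_{<x})\subseteq[\nu]$ arrives at a bounded rate $a(x)$, and no other index arrives. Multiplying the successive waiting-time densities shows that the resulting configuration has probability density

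$$\prod_{(h,x)\in X}\Big(a(x)\,\mathbf 1[h\in U(X_{<x})]\Big)\cdot\exp\Big(-\int_0^1a(x)\,|U(X_{<x})|\,dx\Big).\tag{11}$$

Third, let $\mathbb E$ denote expectation for the Poisson process in which every index arrives at rate $t$. The Mecke formula [15] states that

$$\mathbb E\sum_{z\in X}F(z,X-z)=t\sum_{h=1}^{\nu}\int_0^1\mathbb E\,F\big((h,x),X\big)\,dx.\tag{12}$$

Put $y(x)=1-x/2$. We also use the Poisson process in which every index arrives at rate $t\,y(x)$, and write $\mathbb E'$ for its expectation. Since $\int_0^1y=3/4$, this process is blocked with probability $f(3t/4)$. Its density is

$$p'(X)=e^{-3\nu t/4}\prod_{(h,x)\in X}t\,y(x).$$

*Step 1: Deleting the decodable points.* With $C=C(X)$ and $I=I(X)$, define

$$W_1(X)=\prod_{(h,x)\in I}\frac1{2y(x)^2}\cdot\exp\Big(-t\int_0^1\frac{u(C\cup I_{<x})}{2y(x)}\,dx\Big).$$

For any fixed configuration $C$, consider the process in which an index arrives at rate $t/(2y(x))$ as long as its vector is outside the span of $C$ and the earlier arrivals. Let $p_C$ be its density, as given by (11).

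By Lemma 2, $I(X)$ is independent modulo $\operatorname{span}C(X)$. All indicators in $p_{C(X)}(I(X))$ therefore equal one, and

$$p'(X)\,W_1(X)=p'(C(X))\;p_{C(X)}(I(X)).$$

Since $C(X)$ is blocked and each $p_C$ integrates to one, (10) gives

$$\mathbb E'W_1\le\int\sum_{C\subseteq X}\mathbf 1[C\text{ is blocked}]\;p'(C)\,p_C(X\setminus C)\,\mu(dX)=f(3t/4).\tag{13}$$

*Step 2: Changing the arrival rate.* Let $X^*$ consist of the points $(h,x)\in X$ with $\boldsymbol g_h\notin\operatorname{span}C(X_{<x})$. We claim that $X$ and $X^*$ have the same pair $(\operatorname{span}C,\ I)$ at every time.

To see this, consider appending a point with vector $v$ to a list. If $v$ is outside the span of the list, the point joins $I$ and nothing else changes. Otherwise the point joins $C$, together with the entries of $I$ on which $v$ has a nonzero coefficient. The new pair thus depends only on the old pair and the new point, and it is unchanged when $v\in\operatorname{span}C$. The claim follows by induction on the points.

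In particular, $W_1(X)=W_1(X^*)$. Moreover, $X^*$ is a process of the form (11), in which the allowed indices at time $x$ are those with vectors outside $\operatorname{span}C(X^*_{<x})$. Its rate is $t$ under $\mathbb E$ and $t\,y(x)$ under $\mathbb E'$. The ratio of the second density to the first is

$$W_2=\prod_{(h,x)\in X^*}y(x)\cdot\exp\Big(t\int_0^1\big(1-y(x)\big)\,u\big(C(X_{<x})\big)\,dx\Big).$$

Hence $\mathbb E[W_1W_2]=\mathbb E'W_1$. Both logarithms are integrable, because $\frac12\le y\le1$. By (13) and Jensen's inequality,

$$-\ln f(3t/4)\le\mathbb E[-\ln W_1]+\mathbb E[-\ln W_2].\tag{14}$$

*Step 3: Bounding the two costs.* Write $X+h$ for $X$ with one more copy of $\boldsymbol g_h$, and define

$$\varphi(t)=\mathbb E\,u(X),\qquad\psi(t)=\sum_{h=1}^\nu\mathbb E\big[u(X)-u(X+h)\big].$$

For any bounded function $F$ of the multiplicities, differentiating the Poisson probabilities gives $\frac d{dt}\mathbb EF(X)=\sum_h\mathbb E[F(X+h)-F(X)]$. Thus $\varphi$ is the derivative of the expected rank of $X$, and $\varphi'=-\psi$. The expected rank increases from $0$ to $r_0$, and $\varphi(t)\le\nu e^{-t}$. Integration by parts now yields

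$$\int_0^\infty\varphi(t)\,dt=\int_0^\infty t\,\psi(t)\,dt=r_0.\tag{15}$$

Suppose that $\boldsymbol g_h$ lies in $\operatorname{span}X$ but not in $\operatorname{span}(C\cup I_{<x})$. By (1), it lies outside $\operatorname{span}(X-z)$ for some $z\in I$ with time at least $x$. Therefore

$$u(C\cup I_{<x})\le u(X)+\sum_{z\in X\setminus X_{<x}}\big[u(X-z)-u(X)\big].$$

Taking expectations with (12) gives

$$\mathbb E\,u(C\cup I_{<x})\le\varphi(t)+(1-x)\,t\,\psi(t).\tag{16}$$

The multiplicities in $X_{<x}$ are Poisson with mean $xt$. Applying the time-zero case of (16) with $xt$ in place of $t$, we get

$$\mathbb E\,u\big(C(X_{<x})\big)\le\varphi(xt)+xt\,\psi(xt).\tag{17}$$

By (12), the points of $I$ have intensity $t\varphi(t)$ at each time $x$, and the points of $X^*$ have intensity $t\,\mathbb E\,u(C(X_{<x}))$. Using (16), (17) and $y-1-\ln y\ge0$, we obtain

$$\mathbb E[-\ln W_1]\le t\int_0^1\Big[\varphi(t)\ln(2y^2)+\frac{\varphi(t)+(1-x)t\psi(t)}{2y}\Big]dx,$$

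$$\mathbb E[-\ln W_2]\le t\int_0^1(y-1-\ln y)\big[\varphi(xt)+xt\,\psi(xt)\big]dx.$$

*Step 4: Integrating over all densities.* Substitute these bounds into (14), divide by $t$, and integrate over $t>0$. The left side becomes $J(\boldsymbol G)$, because $dt/t$ is invariant under scaling. By (15),

$$\int_0^\infty\big[\varphi(t)+(1-x)t\psi(t)\big]dt=2y\,r_0,\qquad\int_0^\infty\big[\varphi(xt)+xt\,\psi(xt)\big]dt=\frac{2r_0}{x}.$$

Consequently,

$$\frac{J(\boldsymbol G)}{r_0}\le\int_0^1\Big[\ln(2y^2)+1+\frac2x(y-1-\ln y)\Big]dx=\int_0^1\Big[\ln(2y^2)-\frac2x\ln\Big(1-\frac x2\Big)\Big]dx.$$

The first term integrates to $3\ln2-2$. The second integrates to $2\sum_{k\ge1}2^{-k}/k^2=\pi^2/6-\ln^22$, by Euler's evaluation of the dilogarithm at $\frac12$. Their sum is $c_+$. Since $r_0\le r$, this gives $c_q\le c_+$, and (3) gives $c_q\ge c_-$. □
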